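# First-Layer Fine-Tuning Can Miss the Bayes Risk by a Factor of d/log d Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to adapt a pre-trained network to corrupted inputs is to fine-tune only its first layer. This is provably optimal for invertible linear corruptions. We determine how far the guarantee extends to additive Gaussian noise. We consider population squared loss, labels computed by the pre-trained network on clean inputs, and well-conditioned log-concave input distributions on $\mathbb R^d$. For any network, tuning the first layer's weights and biases comes within a factor of 2 of the Bayes risk when the inputs are Gaussian, and within a dimension-free factor when their coordinates are independent. Without independence the guarantee breaks down. For every fixed condition number $\kappa>1$, however close to 1, the worst-case factor over networks, distributions and noise levels is $\Theta(d/\log d)$. The lower bound uses ReLU networks with two outputs, a first layer of width $d$, and later layers of unrestricted size. On these networks, tuning the *last* layer is within a constant factor of the Bayes risk.

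## 1 Introduction

When a pre-trained network meets a distribution shift, it can be better to fine-tune a few layers than all of them. Lee et al. (2023) call this *surgical fine-tuning*. They find that the right layers depend on the shift, and that early layers work best for image corruptions.

Their Proposition 1 offers an explanation. If the target input is $Ax$ for an invertible matrix $A$, the first layer can absorb $A^{-1}$ and reach zero loss, while the last layer may be unable to. However, several corruptions in their benchmarks, such as noise and pixelation, cannot be inverted. Zero loss is then generally impossible, and the natural reference is the Bayes risk. Does first-layer tuning stay close to it?

We answer this question for Gaussian noise of standard deviation $\sigma$. We assume that the pre-trained network is exact on clean data and that the input density is $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$. We call the ratio of the best first-layer loss to the Bayes risk the *price* of first-layer tuning.

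| Input distribution | Largest price over networks |
|---|---|
| Gaussian | exactly $2$ (as a supremum) |
| Independent coordinates | at most $4\kappa+1$ |
| Worst case for fixed $\kappa>1$, at noise $\sigma\le1$ | $\Theta\big(\min\{e^{\Theta(\sigma^2d)},\sigma^{-2}\}\big)$ |
| Worst case for fixed $\kappa>1$, over all $\sigma$ | $\Theta(d/\log d)$ |

Our main contribution is the lower bound in the last two rows. It holds for distributions whose potential has Hessian arbitrarily close to the identity. It also reverses the recommended choice of layer: the shift acts only on the input, yet the last layer is nearly optimal and the first is not. In a variant with a Lipschitz network, tuning two output biases gives loss $O(d^{-1/2})$, while every setting of the $d^2+d$ first-layer parameters gives loss $\Omega(1)$.

Intuitively, the frozen layers are only known to behave well on the source distribution, so the first layer has to restore that distribution as well as preserve the signal. For independent coordinates, a random affine map can do both. For the lower bound, we construct a weak dependence among the coordinates that noise erodes and that no affine map close to an isometry can rebuild.

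## 2 First-Layer Tuning: Adapting When the Corruption Loses Information

A source input is $x\sim P$ on $\mathbb R^d$. The pre-trained network is $f(x)=g(Bx+b_0)$. Here $(B,b_0)$ is the first layer, of any width, and $g$ is a measurable, vector-valued function representing everything after it, including the first activation. We assume that $f\in L^2(P)$ is not almost surely constant. As in Lee et al. (2023), pre-training has reached zero source loss, so the label is $y=f(x)$. Unlike their two-layer model, ours has biases and arbitrary depth.

The target label is unchanged. Unless stated otherwise, the target input is $\tilde x=x+\sigma z$ with independent $z\sim N(0,I)$. We compare
$$
L_{\rm first}=\inf_{B',b'}\mathbb E\,|g(B'\tilde x+b')-y|^2
\qquad\text{and}\qquad
L^*=\mathbb E\,\big|\mathbb E[y\mid\tilde x]-y\big|^2 .
$$
For networks ending in an affine layer, $L_{\rm last}$ is the best loss from tuning only that layer, and $L_{\rm bias}$ is the best loss from tuning only its biases. All of these are population optima, so our lower bounds apply to every optimizer and every amount of target data.

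First-layer tuning can implement $f(M\tilde x+b)$ for any $M\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. An infimum is at most an average, so for any *random* $(M,b)$ independent of the data,
$$
L_{\rm first}\le\mathbb E\,|f(x')-f(x)|^2,\qquad x'=M\tilde x+b. \tag{1}
$$

We call $P$ **$\kappa$-conditioned** if its density is $e^{-V}$ with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$ everywhere.

## 3 Analysis of First-Layer Tuning

Section 3.1 gives two settings in which the first layer is a safe choice. Section 3.2 constructs a setting in which it is not, and Section 3.3 shows that this construction is optimal.

### 3.1 Restoring the Source Distribution: When the First Layer Is Enough

**Gaussian inputs.** Here we can allow any linear corruption with or without Gaussian noise, including blur and pixelation.

**Proposition 1.** *If $(x,\tilde x)$ is jointly Gaussian, then $L_{\rm first}\le2L^*$ for every network. Unless $\tilde x$ determines $x$, the constant 2 is optimal over networks with two outputs.*

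The factor 2 is the familiar cost of posterior sampling (Cover & Hart, 1967; Blau & Michaeli, 2018). A Gaussian posterior sample is a linear function of $\tilde x$ plus independent noise, and the bias can store one draw of that noise.

**Independent coordinates.** For other distributions the posterior sampler is generally not affine, but a dimension-free bound can still hold.

**Proposition 2.** *If $P$ is $\kappa$-conditioned and has independent coordinates, then $L_{\rm first}\le(4\kappa+1)L^*$ for every network, every $d$ and every $\sigma>0$.*

The first layer shrinks the noisy input and overwrites a random set of coordinates with constants. With the right distribution for these constants, $x'$ has law exactly $P$. Both proofs are in Appendix A.1.

### 3.2 Can the Last Layer Beat the First on an Input-Level Shift?

**Theorem 1.** *For every $\kappa>1$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $4/d\le\sigma^2\le1$. For each of (a) and (b), there are a $\kappa$-conditioned $P$ and a ReLU network, with two outputs and a first hidden layer of width $d$, such that:*

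*(a) $L_{\rm last}\le C\sigma^2$ and $L_{\rm first}\ge c\min\{1,\ \sigma^2e^{c\sigma^2d}\}$.*

*(b) The network is $C$-Lipschitz, $L_{\rm bias}\le C\sigma^2$, and $L_{\rm first}\ge c\min\{1,\ \sigma^4d\}$.*

Taking $\sigma^2=d^{-1/2}$ in (b) gives the example from the introduction.

We tilt a Gaussian slightly in favor of a random quartic polynomial $H$. The first output of the network is essentially $|x|^2/\sqrt d$. Predicting it well forces the tuned first layer to be close to an isometry.

The second output is built from $H$. Noise inflates $|x|^2$, so the first layer has to shrink its input, and shrinking lowers the mean of $H$. The $d^2+d$ tunable parameters are too few to make up the difference by exploiting the roughly $d^4/24$ random coefficients of $H$. As a result, a fixed combination of $H$ and $|x|^2$ loses $\Omega(\sigma^2d)$ in expectation. Part (b) outputs this statistic, and part (a) outputs an exponential of it. The proof is in Appendix A.2.

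### 3.3 The Worst-Case Price of First-Layer Tuning

Let $\Gamma_\kappa(d,\sigma)$ be the supremum of $L_{\rm first}/L^*$ over all $\kappa$-conditioned distributions on $\mathbb R^d$ and all networks.

**Theorem 2.** *For every $\kappa>1$ there are $c,C>0$ such that, for all $d\ge1$ and $0<\sigma\le1$,*
$$
c\min\{e^{c\sigma^2d},\sigma^{-2}\}\ \le\ \Gamma_\kappa(d,\sigma)\ \le\ C\min\{e^{C\sigma^2d},\sigma^{-2}\}.
$$
*Moreover, $\sup_{\sigma>0}\Gamma_\kappa(d,\sigma)=\Theta(d/\log d)$ as $d\to\infty$.*

The two terms in the upper bound come from two simple first layers. One rescales the input about the mode of $P$, and the other ignores the input. In the worst case, optimizing the whole layer improves on the better of these only through the constants. At $\kappa=1$ the distribution is Gaussian and the price is 2, so the dependence on dimension appears as soon as $\kappa$ exceeds 1. The proof is in Appendix A.3.

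## 4 Related Work

**Choosing layers to tune.** The closest result is Proposition 1 of Lee et al. (2023), which covers invertible linear corruptions. Their example in which the first layer fails (Proposition 2) changes the labels, whereas ours only adds input noise. Kumar et al. (2022) compare full and last-layer tuning through gradient dynamics, and Zeng & Lee (2024) show expressivity limits of tuning the final layers. Xu et al. (2026) and Rahimi Afzal et al. (2026) analyze layer selection through local quadratic or linearized models. We know of no earlier matching bounds on the ratio between the global optimum of first-layer tuning and the Bayes risk under noise.

**Restoration that preserves the distribution.** Blau & Michaeli (2018) show that reproducing the source distribution costs at most a factor of 2 in squared error. Freirich et al. (2021) find the optimal such estimators for Gaussian data, which are linear up to added noise. Proposition 1 is a direct adaptation of the posterior-sampling argument. Our other results concern non-Gaussian data, where restricting the restoration to be affine matters.

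**Tools.** Our input distribution is a high-temperature spherical spin glass with a Gaussian radial part. We analyze it by a second-moment calculation in the tradition of Aizenman et al. (1987). Gheissari & Jagannath (2019) use curvature bounds for such models at high temperature. The inequality $\operatorname{Var}y\le(1+\sigma^{-2})L^*$, which we rederive, is a form of the known $\chi^2$ contraction under the heat flow (Chen et al., 2022).

## 5 Discussion

The place where a shift enters does not by itself determine which layer should absorb it. Under the same Gaussian noise, first-layer tuning is within a constant of optimal for well-conditioned independent inputs, and can be off by a factor of order $d/\log d$ for weakly dependent ones. An explanation of its empirical success on noisy images must therefore use more about the data or the network than log-concavity, smoothness of the density, and a Lipschitz bound.

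Our results concern worst-case expressivity. We do not bound the size of the frozen layers in Theorem 1, and part (a) relies on large outputs at rare inputs. For Lipschitz networks we prove a price of $\Omega(\sqrt d)$ and do not claim that this is sharp. We leave open the lower bound for single-output networks, for two-layer networks, and for tuning a first block of several layers.

## A Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\gamma=N(0,I_d)$. We use the following standard facts.

- **(F1)** Suppose $a_1I\preceq\nabla^2V\preceq a_2I$ with $a_1>0$. Under the density $e^{-V}$, the Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2/a_1$ holds, and $I/a_2\preceq\operatorname{Cov}(x)\preceq I/a_1$. A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-a_1t^2/2}$. For $\mathcal L=\Delta-\nabla V\cdot\nabla$ and polynomial $\varphi$, Bochner's identity is $\mathbb E(\mathcal L\varphi)^2=\mathbb E|\nabla^2\varphi|^2+\mathbb E\,\nabla\varphi^\top\nabla^2V\,\nabla\varphi$. (See Bakry et al., 2014. The lower bound on the covariance is the Cramér–Rao inequality.)
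- **(F2)** For a standard Gaussian vector $G$ and any square matrix $A$, we have $|G^\top AG-\operatorname{Tr}A|\le C(|A|\sqrt t+\|A\|_{\rm op}t)$ with probability at least $1-2e^{-t}$ (Rudelson & Vershynin, 2013).
- **(F3)** Under any log-concave distribution, a nonzero polynomial $\zeta$ of degree at most 2 satisfies $\Pr(|\zeta|\le t)\le C\,(t^2/\mathbb E\zeta^2)^{1/4}$ (Carbery & Wright, 2001).
- **(F4)** Every continuous piecewise affine function with finitely many pieces is computed by a ReLU network (Arora et al., 2018).

### A.1 Proofs for Section 3.1

**Proof of Proposition 1.** Write $x=M\tilde x+\xi$, with $\xi$ Gaussian and independent of $\tilde x$. Let $b$ be an independent copy of $\xi$. Given $\tilde x$, the points $x$ and $x'=M\tilde x+b$ are independent and identically distributed. Hence the right side of (1) equals $2L^*$.

If $\tilde x$ does not determine $x$, choose $u$ with $\operatorname{Var}(u^\top\xi)=1$. Take $g(t)=(\cos t,\sin t)$, $B=\omega u^\top$ and $b_0=0$. Then $|\mathbb E[y\mid\tilde x]|=e^{-\omega^2/2}$. Every tuned network outputs a unit vector, so $L_{\rm first}\ge2-2e^{-\omega^2/2}$, while $L^*\le1$. Let $\omega\to\infty$. ∎

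In the rest of this subsection and in A.3, $P$ is $\kappa$-conditioned, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. Our choices of $(M,b)$ will not depend on $f$. We may therefore treat one output at a time and assume that $f$ is scalar.

**Lemma 1.** *For every $\iota>0$ there is $u\in C_c^\infty$ with $\|f-u\|^2+\sigma^2\|\nabla u\|^2\le L^*+\iota$.*

*Proof.* Let $\bar f(\tilde x)=\mathbb E[f(x)\mid\tilde x]$, and let $u(x)=\mathbb E_z\bar f(x+\sigma z)$. The function $u$ is a Gaussian convolution, so it is smooth and $\sigma\nabla u(x)=\mathbb E_z[z\bar f(x+\sigma z)]$. Bessel's inequality gives
$$
u(x)^2+\sigma^2|\nabla u(x)|^2\le\mathbb E_z\bar f(x+\sigma z)^2 .
$$
Also $\langle f,u\rangle=\mathbb E\bar f^2$. Therefore $\|f-u\|^2+\sigma^2\|\nabla u\|^2\le\|f\|^2-\mathbb E\bar f^2=L^*$. Multiplying $u$ by a smooth cutoff of large radius costs at most $\iota$. ∎

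**Shrinking the noisy input.** Translate coordinates so that $\nabla V(0)=0$. Put $\lambda=\kappa-1$ and $W=\kappa|x|^2/2-V$, so that $0\preceq\nabla^2W\preceq\lambda I$ and $\nabla W(0)=0$. Let $R_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal A=\Delta-\kappa x\cdot\nabla$. Its kernel is $R_t(x,\cdot)=N(e^{-\kappa t}x,(1-e^{-2\kappa t})I/\kappa)$. Given $x$, the point $\tilde x/\sqrt{1+\kappa\sigma^2}$ has law $R_\tau(x,\cdot)$, where
$$
\tau=\frac{\log(1+\kappa\sigma^2)}{2\kappa}\le\frac{\sigma^2}2 .
$$

**Lemma 2.** *We have $PR_t\le e^{\lambda dt}P$ as measures. For smooth bounded $\varphi,\psi$ with bounded derivatives,*
$$
\|\nabla R_t\psi\|\le e^{(\lambda d/2-\kappa)t}\|\nabla\psi\|,\qquad
|\langle\varphi,\mathcal A\psi\rangle|\le\big((1+2\lambda)\|\nabla\varphi\|+\lambda\sqrt d\,\|\varphi\|\big)\|\nabla\psi\| .
$$

*Proof.* The semigroup is reversible for $N(0,I/\kappa)$. With respect to this measure, $P$ and $PR_t$ have densities $e^W$ and $R_te^W$, up to a common constant. Convexity and smoothness of $W$ give $|\nabla W|^2\le\lambda\,x\cdot\nabla W$. Hence
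$$
\mathcal Ae^W=(\Delta W+|\nabla W|^2-\kappa x\cdot\nabla W)e^W\le\lambda d\,e^W .
$$
Along the Ornstein–Uhlenbeck process $X_t$, the process $e^{W(X_t)-\lambda dt}$ is thus a nonnegative local supermartingale. So $R_te^W\le e^{\lambda dt}e^W$, which is the first claim. The gradient bound follows from this claim, the identity $\nabla R_t\psi=e^{-\kappa t}R_t\nabla\psi$, and Jensen's inequality.

Integration by parts gives $\langle\varphi,\mathcal A\psi\rangle=-\langle\nabla\varphi+\varphi\nabla W,\nabla\psi\rangle$, and also
$$
\|\varphi x\|^2\le\mathbb E[\varphi^2\,x\cdot\nabla V]\le d\|\varphi\|^2+2\|\varphi x\|\,\|\nabla\varphi\| .
$$
Thus $\|\varphi x\|\le\sqrt d\|\varphi\|+2\|\nabla\varphi\|$. Since $|\nabla W|\le\lambda|x|$, the last claim follows. ∎

**Proof of Proposition 2.**

*Restoring one coordinate.* Let $\mu$ be a marginal of $P$, and let $p=1-e^{-\lambda\tau}\le\lambda\tau$. By Lemma 2 in dimension one, $\mu=(1-p)\mu R_\tau+p\nu$ for some probability measure $\nu$. With probability $1-p$, shrink the noisy coordinate. Otherwise, replace it by a draw from $\nu$. This is a random affine map, and its kernel $K=(1-p)R_\tau+p\nu$ preserves $\mu$.

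We claim that
$$
|\langle\varphi,(I-K)\psi\rangle_\mu|\le\tau(1+4\lambda)\|\varphi'\|_\mu\|\psi'\|_\mu. \tag{2}
$$
Neither side changes when constants are added to $\varphi$ and $\psi$, so assume that both have mean zero. Then
$$
\langle\varphi,(I-K)\psi\rangle_\mu=p\langle\varphi,\psi\rangle_\mu-(1-p)\int_0^\tau\langle\varphi,\mathcal AR_t\psi\rangle_\mu\,dt .
$$
By the Poincaré inequality and Lemma 2, the two terms are at most $\lambda\tau$ and $(1+3\lambda)\tau$ times $\|\varphi'\|_\mu\|\psi'\|_\mu$. This proves (2).

*Combining the coordinates.* Apply this construction independently in each coordinate, with kernels $K_i$. Then $x'\sim P$, and
$$
I-K_1\cdots K_d=\sum_i(I-K_i)K_1\cdots K_{i-1}.
$$
For $j\ne i$, the operator $K_j$ is an $L^2(P)$ contraction that commutes with $\partial_i$. Take $u$ from Lemma 1. Applying (2) in coordinate $i$ and Cauchy–Schwarz in the others gives
$$
\mathbb E(u(x')-u(x))^2=2\langle u,(I-K_1\cdots K_d)u\rangle\le(1+4\lambda)\sigma^2\|\nabla u\|^2 .
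$$
Since $x'\sim P$, (1) gives $\sqrt{L_{\rm first}}\le2\|f-u\|+\sqrt{1+4\lambda}\,\sigma\|\nabla u\|$. By Cauchy–Schwarz, $L_{\rm first}\le(5+4\lambda)(L^*+\iota)$. Let $\iota\to0$. ∎

### A.2 Proof of Theorem 1 in Section 3.2

We choose a quartic polynomial (Lemma 3), tilt the Gaussian by it (Lemma 4), and find a statistic that near-isometries cannot restore (Lemma 5). Lemma 6 forces the first layer to be a near-isometry.

In these lemmas, $C$ and $O(\cdot)$ hide absolute constants. The parameter $\beta>0$ is fixed and smaller than a suitable absolute constant, and $d$ is large in terms of $\beta$.

**Defining the polynomial.** Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes4}$ onto the symmetric traceless tensors. For a standard Gaussian tensor $G$, set
$$
T=d^{-3/2}\,\Pi G,\qquad H(x)=\langle T,x^{\otimes4}\rangle .
$$
For matrices $N,N'$, write $T[N,N']=\sum T_{ijkl}N_{ij}N'_{kl}$, and let $N_i$ denote $N$ acting on the $i$-th tensor index. Tracelessness means $T[I,\cdot]=0$. So $H$ is harmonic and lies in the fourth Hermite chaos. Consequently, if $\psi$ is a polynomial of degree at most 4 with quartic part $\langle S,x^{\otimes4}\rangle$, then
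$$
\mathbb E_\gamma[\psi H]=24\langle S,T\rangle. \tag{3}
$$

**Lemma 3.** *With probability at least $0.9$, the following hold for all unit vectors $u_i$, all matrices $N,N'$, and all orthogonal matrices $U$:*

- *(T1) $|\langle T,u_1\otimes\cdots\otimes u_4\rangle|\le C/d$.*
- *(T2) $|T[N,N']|\le C|N||N'|/\sqrt d$.*
- *(T3) $\big|24\langle T,N_1N_2'T\rangle-\operatorname{Tr}N\operatorname{Tr}N'/d\big|\le C|N||N'|/d$. In particular, $24|T|^2=d+O(1)$.*
- *(T4) $\big|24\langle T,U^{\otimes4}T\rangle-(\operatorname{Tr}U)^4/d^3\big|\le C\sqrt d$.*

*Proof.* The expressions in (T1)–(T3) are multilinear, so it suffices to bound them on constant-accuracy nets of the unit spheres. These nets have size $e^{Cd}$ for vectors and $e^{Cd^2}$ for matrices. For fixed unit arguments, the expressions in (T1) and (T2) are centered Gaussians of variance at most $d^{-3}$. A union bound proves both.

For (T3) and (T4), note that $\mathbb E\langle T,XT\rangle=d^{-3}\operatorname{Tr}(\Pi X)$. The projection $\Pi_s$ onto all symmetric tensors differs from $\Pi$ by a projection of rank at most $d^2$. Replacing $\Pi$ by $\Pi_s$ therefore changes this mean by at most $\|X\|_{\rm op}/d$. Summing over the 24 permutations of the indices gives
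$$
24\operatorname{Tr}(\Pi_sN_1N_2')=(d+2)(d+3)\big(\operatorname{Tr}N\operatorname{Tr}N'+\operatorname{Tr}(NN')\big),
$$
$$
24\operatorname{Tr}(\Pi_sU^{\otimes4})=(\operatorname{Tr}U)^4+O(d^3).
$$
So the means satisfy the claimed bounds.

For the fluctuations, apply (F2) to $A=d^{-3}\Pi X\Pi$. In (T3) with $|N|=|N'|=1$, we have $|A|\le d^{-2}$ and $\|A\|_{\rm op}\le d^{-3}$. Taking $t=Cd^2$ gives deviation $O(1/d)$ on the whole net.

In (T4), we have $|A|\le d^{-1}$ and $\|A\|_{\rm op}\le d^{-3}$. Take a $1/d$-net of the orthogonal group in operator norm, of size $e^{Cd^2\log d}$. The deviation on this net is $O(\sqrt{\log d})$. The expression in (T4) is $O(d)$-Lipschitz in $U$ because $|T|^2=O(d)$, so the bound extends to all $U$. ∎

**Lemma 4.** *There are a tensor $T$ satisfying (T1)–(T4), a number $\alpha\in[\beta/2,2\beta]$, and a distribution $Q$ with smooth even density $e^{-V_Q}$, such that $\|\nabla^2V_Q-I\|_{\rm op}\le C\beta$ everywhere and*
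$$
\mathbb E_Q\psi=\mathbb E_\gamma\psi+\alpha\,\mathbb E_\gamma[\psi H]+O\Big(\beta^2\sqrt{\operatorname{Var}_\gamma\psi}\Big) \tag{4}
$$
*for all polynomials $\psi$ of degree at most 4.*

*Proof.* Let $h(x)=H(\sqrt d\,x/|x|)$. As a function of $G$, this is a centered Gaussian field. Its covariance at two points whose directions have inner product $\rho$ is $d\,p_4(\rho)$, where
$$
p_4(\rho)=\rho^4-\frac{6\rho^2}{d+4}+\frac3{(d+2)(d+4)}
$$
is the harmonic projection of $\rho^4$. Define
$$
r=e^{\beta h-\beta^2dp_4(1)/2}-1-\beta h .
$$
For two such points, $\mathbb E_G[r(x)r(\hat x)]=e^a-1-a$ with $a=\beta^2dp_4(\rho)$.

*The low-degree part of $r$ is small.* Let $r_{\le4}$ be the projection of $r$ onto spherical harmonics of degree at most 4. Since $r$ is even, only degrees 0, 2 and 4 contribute. Their joint reproducing kernel is
$$
\mathcal K(\rho)=1+n_2\frac{d\rho^2-1}{d-1}+n_4\frac{p_4(\rho)}{p_4(1)},
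$$
where $n_j\le d^j$ is the dimension of the harmonics of degree $j$. With $\xi=\sqrt d\,\rho$, we have
$$
|\mathcal K|\le Cd^2(1+\xi^4),\qquad|a|\le C\beta^2(1+\xi^4)/d,\qquad a\le\beta^2(1+\xi^2).
$$
For independent uniform directions, the even moments of $\xi$ are at most those of a standard Gaussian. Using $0\le e^a-1-a\le a^2e^{\max(a,0)}$, we get
$$
\mathbb E_G\|r_{\le4}\|_{L^2(\gamma)}^2=\mathbb E_\rho\big[\mathcal K(\rho)(e^a-1-a)\big]\le C\beta^4\,\mathbb E\big[(1+\xi^4)^3e^{\beta^2\xi^2}\big]\le C\beta^4 .
$$
By Markov's inequality, we can fix $T$ satisfying (T1)–(T4) and $\|r_{\le4}\|_{L^2(\gamma)}\le C\beta^2$.

*Defining $Q$.* Fix a smooth $\chi_0:\mathbb R_+\to[0,1]$ that equals 0 on $[0,1/8]$ and 1 on $[1/4,\infty)$. Let $dQ/d\gamma=q/Z$, where
$$
q(x)=\exp\big(\beta\chi_0(|x|^2/d)h(x)-\beta^2dp_4(1)/2\big),\qquad Z=\mathbb E_\gamma q .
$$
By (T1), the $j$-th derivative of $h$ has operator norm at most $Cd/|x|^j$ for $j=0,1,2$. This gives the Hessian bound.

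*Moments of $Q$.* Write $q=1+\beta h+r+r_0$. The function $r_0$ is bounded by $e^{C\beta d}$ and supported on $\{|x|^2\le d/4\}$, which has Gaussian measure at most $e^{-d/4}$. So $\|r_0\|_{L^2(\gamma)}\le\beta^2$.

On each sphere, $\psi$ contains only harmonics of degree at most 4. Hence
$$
|\mathbb E_\gamma[\psi(r+r_0)]|\le C\beta^2\|\psi\|_{L^2(\gamma)} .
$$
Taking $\psi=1$ gives $Z=1+O(\beta^2)$. Only the harmonic quartic component of $\psi$ correlates with $h$ or $H$, so integrating over the radius gives
$$
\mathbb E_\gamma[\psi h]=c_d\,\mathbb E_\gamma[\psi H],\qquad c_d=\frac{d^2\,\mathbb E_\gamma|x|^4}{\mathbb E_\gamma|x|^8}=\frac{d^2}{(d+4)(d+6)} .
$$
Applying these facts to $\psi-\mathbb E_\gamma\psi$ proves (4) with $\alpha=\beta c_d/Z$. ∎

By averaging over $z$ first, (4) also holds for polynomials of degree at most 4 in $(x,z)$. From now on, a subscript on $\mathbb E$ gives the law of $x$, and $z$ is always an independent standard Gaussian.

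**Defining the statistic.** Fix a smooth $\chi_1:\mathbb R_+\to[0,1]$ that equals 1 on $[0,16]$ and 0 on $[25,\infty)$. Set
$$
s(x)=|x|^2-d,\qquad\Phi_0=H-2\alpha s-\frac{2\alpha}ds^2,\qquad\Phi(x)=\chi_1(|x|^2/d)\,\Phi_0(x).
$$
The function $\Phi$ is even. By (T1), $|\nabla\Phi|\le C\sqrt d$ and $\|\nabla^2\Phi\|_{\rm op}\le C$ everywhere.

For deterministic $(M,b)$, let $x'=M(x+\sigma z)+b$. For orthogonal $U$, define
$$
D_U=\mathbb E_\gamma|x'-Ux|^2=|M-U|^2+|b|^2+\sigma^2|M|^2 .
$$

**Lemma 5.** *There are $\eta,c_1>0$, depending only on $\beta$, with the following property. If $4/d\le\sigma^2\le2$ and $D_U\le\eta d$ for some orthogonal $U$, then*
$$
\mathbb E_Q[\Phi(x')-\Phi(x)]\le-c_1\sigma^2d .
$$

*Proof.* Let $\delta=\beta^4$. We first treat all maps with $D:=D_I\le\delta d$. Put
$$
N=M-I,\qquad t=\operatorname{Tr}N,\qquad v=x'-x=Nx+b+\sigma Mz .
$$
Since $|M|\ge\sqrt d/2$, we have $D\ge\sigma^2d/4\ge1$. It follows that
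$$
\sqrt{D/d},\quad D/\sqrt d,\quad D^{3/2}/\sqrt d,\quad D^2/d\quad\text{are all at most }\beta^2D. \tag{5}
$$

*Step 1: the variances are small.* Let $\varphi$ be $s$ or $\Phi_0$. Then $\varphi$ is even and $\|\nabla^2\varphi(x)\|_{\rm op}\le C(1+|x|^2/d)$. Taylor's formula gives
$$
|\varphi(x')-\varphi(x)-\nabla\varphi(x)\cdot v|\le C\big(1+|x|^2/d+|v|^2/d\big)|v|^2 .
$$
Under $\gamma$, the vector $v$ is Gaussian with $\mathbb E|v|^2=D\le d$. So the right side has $L^2$ norm $O(D)$.

Since $\mathbb E_\gamma\nabla\varphi=0$, the Poincaré inequality gives $\mathbb E_\gamma[\nabla\varphi\nabla\varphi^\top]\preceq CI$. Applying it again in $(x,z)$,
$$
\operatorname{Var}_\gamma(\nabla\varphi\cdot v)\le2\mathbb E|\nabla^2\varphi\,v|^2+2\mathbb E|N^\top\nabla\varphi|^2+\sigma^2\mathbb E|M^\top\nabla\varphi|^2\le CD .
$$
As $D\ge1$, we conclude that
$$
\operatorname{Var}_\gamma\big(\varphi(x')-\varphi(x)\big)\le CD^2. \tag{6}
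$$

*Step 2: the Gaussian mean of $H$ barely moves.* Let $\Sigma=I+N+N^\top+E$, where $E\succeq0$ and $\operatorname{Tr}E\le D$. In $T[\Sigma,\Sigma]$, the terms containing $I$ vanish. Bound the terms containing $N$ by (T2). Bound $T[E,E]$ by diagonalizing $E$ and using (T1). By (5), this gives
$$
|T[\Sigma,\Sigma]|\le C\big(D/\sqrt d+D^{3/2}/\sqrt d+D^2/d\big)\le C\beta^2D. \tag{7}
$$
Both $\Sigma=\mathbb E_\gamma[x'x'^\top]$ and $\Sigma=M^\top M$ have this form, with $E=\mathbb E_\gamma[vv^\top]$ and $E=N^\top N$ respectively. For the first choice, Wick's formula and $|H(b)|\le CD^2/d$ give
$$
\mathbb E_\gamma[H(x')-H(x)]=3T[\Sigma,\Sigma]-2H(b)=O(\beta^2D). \tag{8}
$$

*Step 3: the correlation with $H$ depends mainly on the trace.* By (3) and the symmetry of $T$,
$$
\mathbb E_\gamma[(H(x')-H(x))H(x)]=24\big\langle T,(4N_1+6N_1N_2+4N_1N_2N_3+N_1N_2N_3N_4)T\big\rangle .
$$
By (T3), the first two terms equal $4t+6t^2/d+O(\sqrt{D/d})$. Applying (T1) to triples of rows of $N$ gives $|N_1N_2N_3T|\le C|N|^3/d$. Applying (T3) to the pair $(NN^\top,I)$ gives $|N_4^\top T|\le C|N|$. So the last two terms are $O(D^{3/2}/\sqrt d)$ and $O(D^2/d)$. By (5),
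$$
\mathbb E_\gamma[(H(x')-H(x))H(x)]=4t+6t^2/d+O(\beta^2D). \tag{9}
$$

*Step 4: the radial terms cancel the trace.* Let $\zeta=s(x')-s(x)$. Then $\mathbb E_\gamma\zeta=2t+D$, and $\mathbb E_\gamma[\zeta H]=0$ by (3). We also have $\mathbb E_\gamma s=0$, $\operatorname{Var}_\gamma s=2d$ and $|t|\le\beta^2d$. Together with (5) and (6), these give
$$
\frac1d\mathbb E_\gamma[s(x')^2-s(x)^2]=\frac{\mathbb E_\gamma\zeta^2+2\operatorname{Cov}_\gamma(s,\zeta)}d\ge\frac{(2t+D)^2}d-\frac{CD}{\sqrt d}\ge\frac{4t^2}d-C\beta^2D .
$$
By (3) and (7),
$$
\mathbb E_\gamma[(s(x')^2-s(x)^2)H(x)]=24\,T[M^\top M,M^\top M]=O(\beta^2D).
$$
Now apply (4) to $\Phi_0(x')-\Phi_0(x)$. Using these estimates with (6), (8) and (9),
$$
\begin{aligned}
\mathbb E_Q[\Phi_0(x')-\Phi_0(x)]&\le\alpha\Big(4t+\frac{6t^2}d\Big)-2\alpha(2t+D)-\frac{8\alpha t^2}d+C\beta^2D\\
&\le-\beta D+C\beta^2D .
\end{aligned}
$$

*Step 5: the cutoff is harmless.* We have $|\Phi-\Phi_0|(x)\le C|x|^4\,\mathbf 1\{|x|>4\sqrt d\}/d$. Since $|x'|\le2\max(|x|,|v|)$,
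$$
|\Phi-\Phi_0|(x')\le\frac Cd\Big(|v|^4+|x|^4\,\mathbf 1\{|x|>2\sqrt d\}\Big).
$$
The distribution $Q$ is even and $\nabla^2V_Q\succeq I/2$. By (F1), $\mathbb E_Q|v|^2\le2D$ and $\mathbb E_Q|v|^4\le CD^2$. Also $\mathbb E_Q|x|\le\sqrt{2d}$, so by concentration the tail term is exponentially small in $d$. Replacing $\Phi_0$ by $\Phi$ therefore costs at most $C\delta D+o(1)$. For small $\beta$ and large $d$,
$$
\mathbb E_Q[\Phi(x')-\Phi(x)]\le-\beta D/2\le-\beta\sigma^2d/8\qquad\text{whenever }D_I\le\delta d. \tag{10}
$$

*Step 6: other isometries.* Suppose $D_U\le\eta d$ with $\eta\le\delta/4$. If $|U-I|^2\le\delta d/4$, then $D_I\le\delta d$ and (10) applies. If $|U+I|^2\le\delta d/4$, apply (10) to $(-M,-b)$ and use that $\Phi$ is even.

Otherwise $|\operatorname{Tr}U|\le(1-\delta/8)d$. Since $s(Ux)=s(x)$, the tail bound from Step 5, (3), (4) and (T4) give
$$
\mathbb E_Q[\Phi(Ux)-\Phi(x)]=\alpha\Big(\frac{(\operatorname{Tr}U)^4}{d^3}-d\Big)+O(\sqrt d)\le-\frac{\beta\delta d}{16}+O(\sqrt d).
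$$
The gradient bound on $\Phi$ gives $\mathbb E_Q|\Phi(x')-\Phi(Ux)|\le C\sqrt{dD_U}\le C\sqrt\eta\,d$. For small enough $\eta$, the total is at most $-\beta\delta d/32$. Since $\sigma^2\le2$, the lemma holds with $c_1=\beta\delta/64$. ∎

**Defining the first output.** Fix a smooth nondecreasing $\vartheta$ that equals the identity on $[0,16]$ and is constant on $[25,\infty)$. Set $F(x)=\sqrt d\,\vartheta(|x|^2/d)$.

**Lemma 6.** *Let $P$ have an even density $e^{-V}$ with $I/2\preceq\nabla^2V\preceq2I$, and let $0<\omega\le1$. If $\mathbb E_P(F(x')-F(x))^2\le\omega^2$, then $D_U\le C\omega d$ for some orthogonal $U$.*

*Proof.* By Markov's inequality, the events $|x|^2\le8d$ and $|F(x')-F(x)|\le2\omega$ hold together with probability at least $1/2$. When they do, $\vartheta(|x'|^2/d)\le10$, so neither point is truncated. Then $\zeta=|x'|^2-|x|^2$ satisfies $|\zeta|\le2\omega\sqrt d$. Since $(x,z)$ is log-concave, (F3) gives $\mathbb E_P\zeta^2\le C\omega^2d$.

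Let $A=M^\top M-I$ and $\varphi(x)=x^\top Ax$. Then
$$
\mathbb E_z\zeta=\varphi(x)+2b^\top Mx+|b|^2+\sigma^2|M|^2. \tag{11}
$$
The first two terms are uncorrelated because $P$ is even. Hence $\operatorname{Var}_P\varphi\le C\omega^2d$.

Let $J=\mathbb E_P|\nabla\varphi|^2$. By (F1), $J\ge2|A|^2$ and $\mathbb E_P(\mathcal L\varphi)^2\le4|A|^2+2J\le4J$. Since $J=-\operatorname{Cov}_P(\varphi,\mathcal L\varphi)$, Cauchy–Schwarz gives
$$
\operatorname{Var}_P\varphi\ge J/4\ge|A|^2/2 .
$$
So $|A|\le C\omega\sqrt d$. Taking expectations in (11),
$$
|b|^2+\sigma^2|M|^2\le|\mathbb E_P\zeta|+2\sqrt d\,|A|\le C\omega d .
$$
Finally, let $U$ be an orthogonal polar factor of $M$. Each singular value $\varsigma$ of $M$ satisfies $|\varsigma-1|\le|\varsigma^2-1|$, so $|M-U|\le|A|$. ∎

**Proof of Theorem 1.** Choose $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)/(1-\varepsilon)\le\kappa$. Choose $\beta$ so that the Hessians of $V_Q$ and $V_Q-\beta\Phi$ are both within $\varepsilon$ of $I$. Constants may now depend on $\kappa$. We first work with smooth functions $f$, predictors $f(M\tilde x+b)$, and $4/d\le\sigma^2\le2$.

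Fix $\omega\le1$ with $C\omega\le\eta$, where $C$ is the constant in Lemma 6. For either choice of $P$ below, Lemmas 5 and 6 show that every $(M,b)$ satisfies
$$
\mathbb E_P(F(x')-F(x))^2>\omega^2\qquad\text{or}\qquad\mathbb E_Q[\Phi(x')-\Phi(x)]\le-c_1\sigma^2d. \tag{12}
$$
Next, let $\varphi$ be $F$ or $\Phi/\sqrt d$. Then $|\nabla\varphi|\le C$ and $\|\nabla^2\varphi\|_{\rm op}\le C/\sqrt d$. The Poincaré inequality in $(x,z)$ gives
$$
\operatorname{Var}_P\big(\varphi(\tilde x)-\varphi(x)\big)\le2\,\mathbb E_P\big[|\nabla\varphi(\tilde x)-\nabla\varphi(x)|^2+\sigma^2|\nabla\varphi(\tilde x)|^2\big]\le C\sigma^2. \tag{13}
$$

*Part (a).* Let $dP\propto e^{\beta\Phi}dQ$ and $w=dQ/dP\propto e^{-\beta\Phi}$. Take $f=(F,\ \sigma\sqrt w)$. The last layer can correct the mean of the first output and set the second output to zero. By (13) and $\mathbb E_Pw=1$, this has loss at most $C\sigma^2$.

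In the first case of (12), the first-layer loss exceeds $\omega^2$. In the second case, Jensen's inequality gives
$$
\mathbb E_P\,w(x')=\mathbb E_Q\frac{w(x')}{w(x)}=\mathbb E_Q\,e^{-\beta(\Phi(x')-\Phi(x))}\ge e^{\beta c_1\sigma^2d}.
$$
By the triangle inequality in $L^2$, the loss on the second output is then at least $\sigma^2(e^{\beta c_1\sigma^2d/2}-1)^2$. Since $\sigma^2d\ge4$, this is at least $c\sigma^2e^{c\sigma^2d}$.

*Part (b).* Take $P=Q$ and $f=(F,\ \Phi/\sqrt d)$, which is $C$-Lipschitz. By (13), correcting the two output means gives loss at most $C\sigma^2$. By (12), every $(M,b)$ has loss at least $\min\{\omega^2,c_1^2\sigma^4d\}$.

*Passing to a ReLU network.* In both parts, $f$ is smooth and is constant for $|x|\ge5\sqrt d$. Let $\hat f$ be its piecewise affine interpolant on a fine regular simplicial grid. Then $\hat f$ is constant outside the cube $[-6\sqrt d,6\sqrt d]^d$, and it is a ReLU network by (F4). As the mesh shrinks, $\hat f$ and its gradient converge uniformly to those of $f$. So the Lipschitz bound in (b) is preserved.

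Prepend a ReLU layer of width $d$ by setting
$$
B=I,\qquad b_0=7\sqrt d\,\mathbf 1,\qquad g(u)=\hat f(\operatorname{ReLU}(u)-b_0).
$$
The ReLU changes the argument of $\hat f$ only when that argument is outside the cube, and it leaves it outside. So $g(u)=\hat f(u-b_0)$ for every $u$. The network computes $\hat f$, and first-layer tuning produces exactly the predictors $\hat f(M\tilde x+b)$.

Replacing $f$ by $\hat f$ in both the predictors and the labels changes the square root of each loss above by at most $2\sup|f-\hat f|$, uniformly in $(M,b)$. A fine enough mesh therefore preserves all the bounds up to constants.

*Normalizing the distribution.* The law of $\sqrt{1-\varepsilon}\,x$ is $\kappa$-conditioned, and the first layer absorbs this rescaling. Noise of variance $\sigma^2\in[4/d,1]$ on the rescaled input corresponds to variance $\sigma^2/(1-\varepsilon)\in[\sigma^2,2\sigma^2]$ on $x$. This lies in the range treated above. ∎

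### A.3 Proof of Theorem 2 in Section 3.3

We return to the notation of A.1 and take $u$ from Lemma 1.

**Ignoring the input.** By the Poincaré inequality, $\sqrt{\operatorname{Var}f}\le\|f-u\|+\|\nabla u\|$. Cauchy–Schwarz and Lemma 1 then give $\operatorname{Var}f\le(1+\sigma^{-2})L^*$. In particular, $L^*>0$ for every nonconstant network. Taking $M=0$ and $b\sim P$ in (1) gives
$$
L_{\rm first}\le2\operatorname{Var}f\le2(1+\sigma^{-2})L^*. \tag{14}
$$

**Rescaling the input.** Take $x'=\tilde x/\sqrt{1+\kappa\sigma^2}$. Put $a=e^{\lambda d\tau/2}\|\nabla u\|$ and $\varphi_t=R_tu-u$. For $t\le\tau$, Lemma 2 gives $\|\nabla R_tu\|\le a$, $\|\nabla\varphi_t\|\le2a$, and
$$
\frac d{dt}\|\varphi_t\|^2=2\langle\varphi_t,\mathcal AR_tu\rangle\le8\kappa a^2+2\lambda\sqrt d\,a\,\|\varphi_t\| .
$$
So $S=\sup_{t\le\tau}\|\varphi_t\|$ satisfies $S^2\le8\kappa\tau a^2+2\lambda\sqrt d\,\tau aS$. Since $\tau\le\sigma^2/2$, this gives $S\le(2\sqrt\kappa+\lambda\sigma\sqrt d)\,\sigma a$.

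Given $x$, the point $x'$ is Gaussian with covariance at most $\sigma^2I$. Hence $\mathbb E\operatorname{Var}(u(x')\mid x)\le\sigma^2\mathbb E|\nabla u(x')|^2\le\sigma^2a^2$, and
$$
\mathbb E(u(x')-u(x))^2\le\sigma^2a^2+S^2 .
$$
Lemma 2 also gives $\mathbb E(f-u)^2(x')\le e^{\lambda d\tau}\|f-u\|^2$. Combining these bounds with (1), the triangle inequality and Lemma 1,
$$
L_{\rm first}\le C(1+\sigma^2d)\,e^{\lambda\sigma^2d/2}L^*, \tag{15}
$$
where $C$ depends only on $\kappa$. Inequalities (14) and (15) prove the upper bound.

**The lower bound.** If $d\ge d_0$ and $\sigma^2d\ge4$, apply Theorem 1(a) and $L^*\le L_{\rm last}$. Otherwise $\sigma^2d\le\max\{4,d_0\}$, and the trivial bound $\Gamma_\kappa\ge1$ suffices after decreasing $c$.

**The worst noise level.** If $\sigma^2\le(\log d)/(2Cd)$, the upper bound is at most $C\sqrt d$. For every larger $\sigma$, (14) gives $\Gamma_\kappa=O(d/\log d)$. Conversely, for large $d$ the choice $\sigma^2=(\log d)/(cd)$ is at most 1, and the lower bound there is $c\min\{d,\ cd/\log d\}=\Omega(d/\log d)$. ∎
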